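\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\A{{\mathcal A}}
\def\D{{\mathcal D}}
\def\E{{\mathcal E}}
\def\Y{{\mathcal Y}}
\def\EXP{\mathbb{E}}
\def\PROB{\mathbb{P}}
\def\I{\mathbb{I}}
\def\e{\epsilon}
\def\hL{\widehat{L}}
\def\hp{\widehat{p}}

\begin{document}
\title{A Short Proof of the Regret Bounds for Tracking Large Classes of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gy\"orgy, Linder, and Lugosi showed how a forecaster that competes with a
class of experts can be turned, at a small computational cost, into one that
competes with switching sequences of these experts. We give a short,
self-contained proof of their main theorem, for the same algorithm and with
the same constants. The prior of the algorithm is generated from independent
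coin tosses, after which one inequality yields both the tracking and the
adaptive regret bounds. The restart times needed in this inequality are
obtained by rounding. One case of the published statement has to be excluded
because it is false: with bounded convex losses and the time-varying learning
parameter $1/\sqrt{t}$, the adaptive regret over $n$ rounds can be
$\Omega(n^{2/3})$ where $O(\sqrt{n}\ln n)$ is asserted. We show that the
asserted bound holds in this case too once a single term is added to the
weight update.
\end{abstract}

\section{Introduction}

In prediction with expert advice, a forecaster makes a sequence of decisions
and is judged by its regret, the amount by which its total loss exceeds that
of the best member of a class $\E$ of experts \cite{CeLu06}. When the data
change over time, two stronger criteria are common. The tracking regret
compares the forecaster with a sequence of experts that switches occasionally
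\cite{HeWa98}. The adaptive regret compares it with the best expert on each
time interval \cite{HaSe09}.

If $\E$ is large, one would like to reuse an efficient algorithm $\A$ built
for that class. Transition diagram methods \cite{Wil96,ShMe99} do this by
starting a copy of $\A$ in every round and averaging the predictions of the
copies, which multiplies the running time by the horizon $n$. Discarding most
of the copies on a fixed schedule lowers this factor to $O(\ln n)$
\cite{WiKr97,HaSe09}. Gy\"orgy, Linder, and Lugosi \cite{GLL12} introduced a
family of schedules with a parameter $g$ and a cost factor $O(g\ln n)$. Their
main result \cite[Theorem~2]{GLL12} bounds the tracking and the adaptive
regret for every $g$, for bounded convex and for exp-concave losses.

The proof in \cite{GLL12} starts from two known regret bounds for exponential
weighting. It builds a path through the pruned diagram by a greedy recursion,
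counts its segments by following the growth of their $2$-power divisors, and
takes the weight of the path from \cite{ShMe99}. The adaptive regret requires
a second argument, which uses a variant of the first lemma that is stated
without proof and a longer product estimate based on further inequalities from
\cite{ShMe99}. We know of no other proof of this theorem. Short analyses do
exist for related algorithms: unpruned mixtures are treated in
\cite{AKCV16,MoMa17}, and other schedules and weightings in
\cite{DGS15,ZYJZ18,LuHa22}. The closest is that of Zhang \emph{et al.}
\cite{ZYJZ18}, who obtain a similar trade-off for exp-concave losses with
lifetimes defined by base-$K$ expansions. These analyses do not give the
bounds of \cite{GLL12} for its algorithm.

In this paper we keep the plan common to these works, which is to compare the
forecaster with a suitably restarted run of $\A$, and remove most of the work
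needed to carry it out. First, we drive the pruned diagram by independent
coins. Fixing the coins in an interval then fixes the path in that interval,
whatever happened before. As a result, pruned weights never have to be
computed or summed over histories, and one inequality serves both notions of
regret. Second, the restart times are given by a formula: the left end of the
interval is rounded up to multiples of $1,K,K^2,\ldots$ for a suitable $K$.
Beyond elementary calculus, only Jensen's inequality and Hoeffding's lemma are
used.

Several ingredients are borrowed. Regarding a tracking algorithm as an average
over a randomized strategy is due to Vovk \cite{Vov99}. The telescoping
argument for decreasing learning parameters is from Kalnishkan and Vyugin
\cite{KaVy05}, in the form given in \cite{REGK14}. The rounded points are
essentially the successive base-$K$ ending times of \cite{ZYJZ18}, and for
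$K=2$ they go back to \cite{WiKr97}; our observation is that they also fit the
schedule of \cite{GLL12}.

The proof gives every assertion of \cite[Theorem~2]{GLL12} except the adaptive
regret bound for a nonconstant learning parameter, and we show that this
assertion is false. The applications in \cite{GLL12} do not depend on it.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:alg} describes
the algorithm, and the entire proof of the regret bounds is in
Section~\ref{sec:regret}. Section~\ref{sec:varying}, which that proof does not
use, gives the counterexample and a modified algorithm for which the excluded
bound is true.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\log$ is the base-$2$ logarithm, $\I$ denotes an indicator, and
time intervals such as $[a,b)$ are sets of integers.

\subsection{Prediction with expert advice}

Let $\D$ be a convex set of decisions, $\Y$ a set of outcomes, and
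$\ell:\D\times\Y\to\mathbb{R}$ a loss function. In round $t=1,\ldots,n$ the
forecaster sees the advice $f_{i,t}\in\D$ of the experts $i\in\E$, chooses
$\hp_t\in\D$, and then observes $y_t\in\Y$. For $1\le a<b\le n+1$ put
\[
\hL(a,b)=\sum_{t=a}^{b-1}\ell(\hp_t,y_t),\qquad
L_i(a,b)=\sum_{t=a}^{b-1}\ell(f_{i,t},y_t).
\]
The forecaster uses learning parameters $\eta_t>0$. We treat two cases
together.
\begin{itemize}
\item \emph{Bounded convex loss:} $\ell(\cdot,y)$ is convex with values in
$[0,1]$ for all $y$, and $\eta_1\ge\cdots\ge\eta_n$. Here we set
$\delta_t=\eta_t/8$.
\item \emph{Exp-concave loss:} $e^{-\eta\ell(\cdot,y)}$ is concave for all
$y$, and $\eta_t\equiv\eta$. Here we set $\delta_t=0$.
\end{itemize}
In both cases, a random decision $F$ with finitely many values satisfies
\begin{equation}
\label{eq:mix}
\ell(\EXP F,y)\le\delta_t-\frac{1}{\eta_t}\ln\EXP e^{-\eta_t\ell(F,y)}.
\end{equation}
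In the second case this is Jensen's inequality. In the first it is Jensen's
inequality followed by Hoeffding's lemma \cite[Lemma~A.1]{CeLu06}, which
states that $\ln\EXP e^{-\eta Z}\le-\eta\EXP Z+\eta^2/8$ for any random
variable $Z$ with values in $[0,1]$.

\subsection{The tracking problem}

A \emph{meta expert with $C$ switches} is given by times
$1=t_0<t_1<\cdots<t_{C+1}=n+1$ and experts $i_0,\ldots,i_C\in\E$; it follows
$i_c$ on the segment $[t_c,t_{c+1})$. The tracking regret relative to it is
\[
\hL(1,n+1)-\sum_{c=0}^C L_{i_c}(t_c,t_{c+1}).
\]
The adaptive regret $R_n^a$ is the supremum of $\hL(a,b)-L_i(a,b)$ over all
outcome sequences, intervals $[a,b)\subseteq[1,n]$, and experts $i\in\E$.

We are given a base algorithm $\A$. By \emph{copy $s$} we mean an instance of
$\A$ started at time $s$. Its prediction at time $t\ge s$ is $f_t(s)$, and its
loss is $\ell_t(s)=\ell(f_t(s),y_t)$. As in \cite{GLL12}, the regret of $\A$
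is assumed to be bounded by a nondecreasing concave function
$\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$, so that
\begin{equation}
\label{eq:base}
\sum_{t=s}^{s'-1}\ell_t(s)-L_i(s,s')\le\rho(s'-s)
\qquad\text{for all $s<s'$ and $i\in\E$.}
\end{equation}

\section{The reduced complexity tracking algorithm}
\label{sec:alg}

\subsection{The weight function}

Fix $0<\e<1$ and a real number $g\ge1$. (For $g<1$ the bounds of \cite{GLL12}
are undefined, as they involve division by $\lfloor\log(g+1)\rfloor$.) The
\emph{lifetime} of copy $s$ is $g2^u$, where $2^u$ is the largest power of two
dividing $s$, and the copy is \emph{alive} at time $t$ if $s\le t<s+g2^u$.
Define
\[
\sigma_t=\sum_{j\ge t}j^{-1-\e},\qquad
\alpha_1=1,\qquad \alpha_{t+1}=\frac{t^{-1-\e}}{\sigma_t}.
\]
Let $X_1,X_2,\ldots$ be independent $\{0,1\}$-valued coins with
$\PROB(X_t=1)=\alpha_t$. They select a copy $U_t$ in each round: $U_1=1$, and
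\[
U_t=\begin{cases}
U_{t-1}&\text{if $X_t=0$ and copy $U_{t-1}$ is alive at time $t$,}\\
t&\text{otherwise.}
\end{cases}
\]
With $\Lambda_t=\sum_{r=1}^t\ell_r(U_r)$ and $\Lambda_0=0$, the forecaster
predicts
\begin{equation}
\label{eq:alg}
\hp_t=\frac{\EXP\bigl[e^{-\eta_t\Lambda_{t-1}}f_t(U_t)\bigr]}
{\EXP\bigl[e^{-\eta_t\Lambda_{t-1}}\bigr]}.
\end{equation}
Expectations are over the coins only, so the forecaster is deterministic.

This is exactly Algorithm~1 of \cite{GLL12} with the weight function
$\hat w^{\mathcal L_1}$. Indeed, $\alpha_t$ is the switch probability
$p_{\mathcal L_1}(t|t')$, taken there from \cite{ShMe99}. The process
$\{U_t\}$ is a Markov chain that jumps to $t$ with probability $\alpha_t$ if
its current copy is still alive and with probability one otherwise, and
$\hat w^{\mathcal L_1}$ is defined as the law of this chain.

\subsection{A low-complexity implementation}

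For completeness we include the complexity bound \cite[Theorem~1]{GLL12}.

\begin{theorem}
\label{thm:complexity}
If $\eta_t$ is constant, then \eqref{eq:alg} can be computed with $O(g\ln n)$
times the time and space used by $\A$.
\end{theorem}

\begin{IEEEproof}
Let $P_{t+1}$ be the transition matrix from $U_t$ to $U_{t+1}$; it has at most
two nonzero entries in each row. By the Markov property, \eqref{eq:alg} is
computed from $q_1(1)=1$ by
\begin{equation}
\label{eq:rec}
\hp_t=\sum_s q_t(s)f_t(s),\qquad
\tilde q_t(s)=\frac{q_t(s)e^{-\eta_t\ell_t(s)}}
{\sum_{s'}q_t(s')e^{-\eta_t\ell_t(s')}},\qquad
q_{t+1}=\tilde q_tP_{t+1},
\end{equation}
and $q_t$ is supported on the copies alive at time $t$. For each
$u\le\log t$, those with lifetime $g2^u$ satisfy $t-g2^u<s\le t$ and are
spaced $2^{u+1}$ apart, so there are at most $\lceil g/2\rceil$ of them.
\end{IEEEproof}

\subsection{Regret bounds}
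\label{sec:regret}

A partition of $[a,b)$ into intervals, called pieces, is identified with the
set $S$ of their left ends. It is \emph{valid} if the length of each piece
$[s,s')$ is at most the lifetime of copy $s$. Let $L_\A(S)$ be the total loss
on $[a,b)$ incurred by following copy $s$ on each piece $[s,s')$, and let
\[
W(S)=\prod_{t\in S}\alpha_t\prod_{t\in[a,b)\setminus S}(1-\alpha_t).
\]

\begin{lemma}
\label{lem:key}
Let $S$ be a valid partition of $[a,b)\subseteq[1,n]$. If $a=1$ or
$\eta_a=\eta_{b-1}$, then
\begin{equation}
\label{eq:key}
\hL(a,b)\le L_\A(S)+\sum_{t=1}^n\delta_t+\frac{1}{\eta_n}\ln\frac{1}{W(S)}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\Phi_t(\eta)=-\eta^{-1}\ln\EXP e^{-\eta\Lambda_t}$. Applying
\eqref{eq:mix} under the law with density proportional to
$e^{-\eta_t\Lambda_{t-1}}$ gives
$\ell(\hp_t,y_t)\le\delta_t+\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)$. Jensen's
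inequality for the concave function $x^{\eta_{t+1}/\eta_t}$ gives
$\Phi_t(\eta_t)\le\Phi_t(\eta_{t+1})$. Hence, with $\eta=\eta_{b-1}$,
\begin{equation}
\label{eq:tele}
\hL(a,b)-\sum_{t=a}^{b-1}\delta_t\le\Phi_{b-1}(\eta)-\Phi_{a-1}(\eta_a)
=\Phi_{b-1}(\eta)-\Phi_{a-1}(\eta),
\end{equation}
where the equality holds because $\Phi_0\equiv0$ if $a=1$, and $\eta_a=\eta$
otherwise.

Consider the event that $X_t=\I_{t\in S}$ for all $t\in[a,b)$. It has
probability $W(S)$ and is independent of $\Lambda_{a-1}$. Since $S$ is valid,
on this event $U_t=s$ throughout each piece $[s,s')$, so that
$\Lambda_{b-1}=\Lambda_{a-1}+L_\A(S)$. Therefore
\[
\EXP e^{-\eta\Lambda_{b-1}}\ge
W(S)\,e^{-\eta L_\A(S)}\,\EXP e^{-\eta\Lambda_{a-1}}.
\]
Take logarithms, substitute in \eqref{eq:tele}, and use $\eta\ge\eta_n$.
\end{IEEEproof}

\medskip

Let $K=2^{\lfloor\log(g+1)\rfloor}$, so that $K$ is a power of two and
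$2\le K\le g+1$.

\begin{lemma}
\label{lem:round}
Every interval $[a,b)$ has a valid partition with at most $J+1$ pieces, where
$J=\lceil\log_K(b-a)\rceil$.
\end{lemma}

\begin{IEEEproof}
Let $a_j=K^j\lceil a/K^j\rceil$. Then $a=a_0\le a_1\le\cdots$, and copy $a_j$
has lifetime at least $gK^j$. Both $a_j$ and $a_{j+1}$ are multiples of $K^j$
in $[a,a+K^{j+1})$, so $a_{j+1}-a_j\le(K-1)K^j\le gK^j$. Also,
$b-a_J\le K^J\le gK^J$. Thus $S=\{a_0,\ldots,a_J\}\cap[a,b)$ is valid.
\end{IEEEproof}

\begin{lemma}
\label{lem:coins}
We have $\alpha_t\ge\e/t$ and $\prod_{t=2}^n(1-\alpha_t)\ge n^{-\e}/(1+\e)$.
If $\e\le1/2$, then also $\alpha_t\le1/t$.
\end{lemma}

\begin{IEEEproof}
Comparison with an integral gives $\sigma_{t+1}\le t^{-\e}/\e\le\sigma_t$.
Hence $1/\alpha_{t+1}=1+t^{1+\e}\sigma_{t+1}$ is at most $1+t/\e$ and at least
$1+(t/\e)(t/(t+1))^\e\ge1+t/(2\e)$. Together with $\alpha_1=1$, this proves
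both bounds on $\alpha_t$. Since $1-\alpha_{t+1}=\sigma_{t+1}/\sigma_t$, the
product equals $\sigma_n/\sigma_1$, where $\sigma_n\ge n^{-\e}/\e$ and
$\sigma_1=1+\sigma_2\le1+1/\e$.
\end{IEEEproof}

\medskip

We can now prove the main theorem. As in \cite{GLL12}, let
\[
L_{C,n}=\begin{cases}
\lceil\log_K n\rceil+1&\text{if $C=0$,}\\
\log_K\frac{n}{C+1}+2&\text{if $C\ge1$,}
\end{cases}
\]
and define the increasing functions
\[
r_n(x)=(x+\e)\ln n+\ln(1+\e)-x\ln\e,\qquad r'_n(x)=(x+1)\ln\frac{n}{\e}.
\]

\begin{theorem}
\label{thm:main}
Let $n\ge1$, $g\ge1$, and $0<\e<1$, and let $\A$ satisfy \eqref{eq:base}. In
both the bounded convex and the exp-concave case, the forecaster
\eqref{eq:alg} has the following properties.

(i) Its tracking regret relative to any meta expert with $C$ switches is at
most
\begin{equation}
\label{eq:track}
M\rho\Bigl(\frac{n}{M}\Bigr)+\sum_{t=1}^n\delta_t+\frac{r_n(M-1)}{\eta_n},
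\qquad\text{where } M=(C+1)L_{C,n}.
\end{equation}

(ii) If $\e\le1/2$ and $\eta_t$ is constant, then
\begin{equation}
\label{eq:adapt}
R_n^a\le L_{0,n}\,\rho\Bigl(\frac{n}{L_{0,n}}\Bigr)+\sum_{t=1}^n\delta_t
+\frac{r'_n(L_{0,n}-1)}{\eta_n}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
For (i), apply Lemma~\ref{lem:round} to each segment of the meta expert. This
gives a valid partition $S$ of $[1,n+1)$ with $k\le M$ pieces. The count is
immediate if $C=0$, and otherwise
$k\le\sum_c(\log_K(t_{c+1}-t_c)+2)\le M$ by the concavity of the logarithm.
Since $\alpha_1=1$, Lemma~\ref{lem:coins} yields
\[
W(S)\ge\Bigl(\frac{\e}{n}\Bigr)^{k-1}\frac{n^{-\e}}{1+\e}\ge e^{-r_n(M-1)}.
\]

For (ii), fix an interval $[a,b)$ and an expert, and set $M=L_{0,n}$.
Lemma~\ref{lem:round} gives a valid partition $S$ of $[a,b)$ with $k\le M$
pieces, and Lemma~\ref{lem:coins} yields
\[
W(S)\ge\frac{\e}{a}\Bigl(\frac{\e}{n}\Bigr)^{k-1}
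\prod_{t=a+1}^n\Bigl(1-\frac1t\Bigr)
=\Bigl(\frac{\e}{n}\Bigr)^k\ge e^{-r'_n(M-1)}.
\]

In both cases the competitor follows a single expert on each piece. Let
$\lambda+\mu x\ge\rho(x)$ be a supporting line of $\rho$ at $x=n/M$. Then
$\lambda\ge\rho(0)=0$, and $\mu\ge0$ since $\rho$ is nondecreasing. Summing
\eqref{eq:base} over the pieces shows that $L_\A(S)$ exceeds the loss of the
competitor by at most $k\lambda+\mu n\le M\lambda+\mu n=M\rho(n/M)$.
Lemma~\ref{lem:key} now gives both bounds.
\end{IEEEproof}

\medskip

\emph{Remarks:}
(i) With $\delta_t=\eta_t/8$ and with $\delta_t=0$, \eqref{eq:track} and
\eqref{eq:adapt} are the four bounds of \cite[Theorem~2]{GLL12}. The condition
$n\ge5$ imposed there on the adaptive bounds is not needed. The only other
difference is that \cite{GLL12} asserts \eqref{eq:adapt}, for bounded convex
losses, for every nonincreasing sequence $\eta_t$.

(ii) If $g=2n^\gamma-1$ with $\gamma>0$, then $K\ge n^\gamma$ and
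$L_{C,n}\le2+1/\gamma$. For exp-concave losses and $\rho(n)=O(\ln n)$, the
tracking regret is then $O((C+1)\ln n)$, at $O(n^\gamma\ln n)$ times the cost
of $\A$.

\section{Adaptive regret with a time-varying learning parameter}
\label{sec:varying}

If $a>1$ and $\eta_a>\eta_{b-1}$, the right-hand side of \eqref{eq:tele}
acquires the nonnegative term $\Phi_{a-1}(\eta_{b-1})-\Phi_{a-1}(\eta_a)$.
This term is missing from the interval version of Lemma~1 of \cite{GLL12} that
is used in the proof of its Theorem~2. We first show that no other argument
can close this gap, and then repair the algorithm.

\subsection{A counterexample}

When $\eta_t$ changes, \eqref{eq:alg} reweights the whole past. We arrange the
past so that, as $\eta_t$ decreases, $m$ different copies take the lead in
turn, and we let each of them predict badly while it leads.

\begin{theorem}
\label{thm:counter}
Fix $0<\e\le1/2$. There are a linear loss with values in $[0,1]$, a class $\E$
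with one expert, and an algorithm $\A$ satisfying \eqref{eq:base} with
$\rho\equiv0$, such that for all large integers $m$ the forecaster
\eqref{eq:alg} with $n=g=4m^6$ and $\eta_t=1/\sqrt t$ has $R_n^a\ge m^4/120$.
\end{theorem}

\medskip

Here $L_{0,n}\le3$, so the right-hand side of \eqref{eq:adapt} is
$O(\sqrt n\ln n)$, whereas $m^4=(n/4)^{2/3}$.

\begin{IEEEproof}
Let $\D=[0,1]$ and $\ell(p,y)=p$, and let the expert always predict $1/2$.
Call $1/2-p$ the \emph{gain} of the prediction $p$. Let $\Y$ be the set of
sequences in $[-1/2,1/2]$ with nonnegative partial sums. Algorithm $\A$ has
gain zero in its first round, and then uses the first outcome it saw as the
list of its later gains. Thus \eqref{eq:base} holds with $\rho\equiv0$ for all
outcome sequences, and the gains of copy $s$ can be prescribed through $y_s$.
Since $g=n$, no copy expires by time $n$, so $U_t=t$ only if $X_t=1$.

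\emph{The gains.} Put $N=m^6$, $A=m^4/4$, and $\tau_x=n-xm^5$. Split $(N,2N]$
into $m^2$ blocks of length $m^4$, starting at $s_1<\cdots<s_{m^2}$. For
$1\le j\le m$ let $c_j=s_{jm}$ and
$\kappa_j=\sum_{h\le jm}\ln(1/\alpha_{s_h})$. By Lemma~\ref{lem:coins},
\begin{equation}
\label{eq:kappa}
m\ln N\le\kappa_{j+1}-\kappa_j\le m\ln(n/\e),\qquad 1\le j<m.
\end{equation}
Define $G_1,\ldots,G_m$ by
\[
G_m=m^2A,\qquad G_{j+1}-G_j=(\kappa_{j+1}-\kappa_j)\sqrt{\tau_{j+1/2}}.
\]
For large $m$ we have $0\le G_{j+1}-G_j\le2m^4\ln(n/\e)\le mA$. Hence
$B_j=G_j-jmA$ satisfies $0\le B_j\le N/4$. All gains are zero except the
following.
\begin{itemize}
\item Copy $s_h$ gains $A$ in total, spread evenly over the rounds of its
block after the first.
\item Copy $c_j$ gains a further $B_j$, spread evenly over $(2N,3N]$.
\item Copy $c_j$ has gain $-1/2$ in each round of $I_j=(\tau_j,\tau_j+m^3]$.
\end{itemize}
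These gains lie in $[-1/2,1/2]$, and their partial sums are nonnegative
because $A\ge m^3/2$. The intervals $I_1,\ldots,I_m$ are disjoint subsets of
$(3N,n]$. In the other rounds of $(3N,n]$ every copy, and hence the
forecaster, agrees with the expert. It therefore suffices to show that
$\hp_t\ge1/2+1/120$ for $t\in I_j$.

Fix such $j$ and $t$, and write $\eta=\eta_t$, so that
$m^{-3}/2\le\eta\le m^{-3}$. Let $\Gamma=(t-1)/2-\Lambda_{t-1}$ be the gain of
the chain $\{U_r\}$ before time $t$. Then
\begin{equation}
\label{eq:ratio}
\hp_t-\frac12=\frac12\cdot
\frac{\EXP\bigl[e^{\eta\Gamma}\I_{U_t=c_j}\bigr]}{\EXP e^{\eta\Gamma}}.
\end{equation}
We estimate both expectations in terms of $V_i=e^{\eta G_i-\kappa_i}$,
$1\le i\le m$.

\emph{The numerator.} The coins in $(N,n]$ equal one exactly at
$s_1,\ldots,s_{jm}$ with probability at least
$e^{-\kappa_j}\prod_{r=N+1}^n(1-1/r)=e^{-\kappa_j}/4$. On this event $U_t=c_j$
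and $\Gamma\ge G_j-m^3/2$. So the numerator is at least
$V_j/(4\sqrt e)\ge V_j/7$.

\emph{The denominator.} The chain can enter a copy only at the time that copy
starts. If $U_{2N}=c_i$, it follows that
$\Gamma\le B_i+A\sum_{h\le im}X_{s_h}$. If $U_{2N}$ is none of the $c_i$, the
same bound holds with $i=m$. For large $m$ we have
$\alpha_{s_h}e^{\eta A}\ge(\e/n)e^{m/8}\ge m^2$, and so
\[
\EXP e^{\eta AX_{s_h}}\le1+\alpha_{s_h}e^{\eta A}
\le(1+m^{-2})\alpha_{s_h}e^{\eta A}.
\]
By independence and $(1+m^{-2})^{m^2}\le e$,
\[
\EXP e^{\eta\Gamma}\le\sum_{i=1}^m e^{\eta B_i}\prod_{h\le im}
\EXP e^{\eta AX_{s_h}}\le e\sum_{i=1}^mV_i.
\]
The choice of the $G_i$ makes $V_j$ dominate this sum. Indeed, with
$\tau=\tau_{i+1/2}$,
\[
\ln\frac{V_{i+1}}{V_i}
=(\kappa_{i+1}-\kappa_i)\Bigl(\sqrt{\tau/t}-1\Bigr)
=(\kappa_{i+1}-\kappa_i)\frac{\tau-t}{t+\sqrt{t\tau}}.
\]
Here $\tau-t\ge m^5/4$ if $i<j$, and $\tau-t\le-m^5/4$ if $i\ge j$, while
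$t+\sqrt{t\tau}\le8m^6$. By \eqref{eq:kappa}, as soon as $\ln N\ge32$ the
logarithm is at least $1$ for $i<j$ and at most $-1$ for $i\ge j$. Thus
$V_i\le e^{-|i-j|}V_j$ and $\sum_iV_i\le3V_j$. It follows that
\eqref{eq:ratio} is at least $1/(42e)>1/120$.
\end{IEEEproof}

\subsection{A modified algorithm}

Let $\pi_t$ be the distribution of $U_t$, and let $\beta_t=\eta_{t+1}/\eta_t$.
We use the recursion \eqref{eq:rec} with its last step replaced by
\begin{equation}
\label{eq:stab}
q_{t+1}=\bigl(\beta_t\tilde q_t+(1-\beta_t)\pi_t\bigr)P_{t+1}.
\end{equation}
For constant $\eta_t$ nothing changes. Since $\pi_{t+1}=\pi_tP_{t+1}$ is also
supported on the copies that are alive, the complexity bound of
Theorem~\ref{thm:complexity} now holds for time-varying $\eta_t$ as well.

Mixing with the prior in the proportion $1-\beta_t$ is a known device
\cite{GySz16,OLL17}, called primal stabilization in \cite{FHPF20}; see
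\cite{CGLS12} for another way to vary the learning parameter in a tracking
algorithm. The proof below follows the weight of a single copy, as in
\cite{HaSe09,AKCV16}.

\begin{theorem}
\label{thm:repair}
Let $n$, $g$, $\e$, and $\A$ be as in Theorem~\ref{thm:main}. For bounded
convex losses and any nonincreasing $\eta_t>0$, the modified forecaster
satisfies the tracking bound \eqref{eq:track} and, if $\e\le1/2$, the adaptive
bound \eqref{eq:adapt}.
\end{theorem}

\begin{IEEEproof}
The proof of Theorem~\ref{thm:main} uses the forecaster only through
\eqref{eq:key}, so it is enough to establish \eqref{eq:key} for all intervals.
Fix a copy $s$, and for the times $t$ at which it is alive put
\[
w_t=\alpha_s\prod_{r=s+1}^t(1-\alpha_r),\qquad
D_t=\sum_{r=s}^t\bigl(\ell(\hp_r,y_r)-\delta_r-\ell_r(s)\bigr),
\]
with $D_{s-1}=0$. Note that $\pi_t(s)\ge w_t$. We claim that
$q_t(s)\ge w_te^{\eta_tD_{t-1}}$. This holds for $t=s$, because $q_1(1)=1$
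and, for $s\ge2$, every state moves to $s$ with probability at least
$\alpha_s$. Suppose it holds at time $t$. By \eqref{eq:mix}, the denominator
in \eqref{eq:rec} is at most $e^{-\eta_t(\ell(\hp_t,y_t)-\delta_t)}$, so
\begin{equation}
\label{eq:inv}
\tilde q_t(s)\ge w_te^{\eta_tD_t}.
\end{equation}
If copy $s$ is alive at time $t+1$, then \eqref{eq:stab} and the convexity of
the exponential give
\[
q_{t+1}(s)\ge w_{t+1}\bigl(\beta_te^{\eta_tD_t}+1-\beta_t\bigr)
\ge w_{t+1}e^{\eta_{t+1}D_t},
\]
which proves the claim. Since $\tilde q_t(s)\le1$, \eqref{eq:inv} implies
$D_t\le\eta_n^{-1}\ln(1/w_t)$. Apply this at the last round of each piece of a
valid partition $S$ and add the results. The corresponding factors $w_t$
multiply to $W(S)$, and \eqref{eq:key} follows.
\end{IEEEproof}

\section{Conclusion}

The tracking and adaptive regret bounds of \cite{GLL12} follow from one
inequality, obtained by fixing independent coins on an interval, together with
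restart times obtained by rounding. The argument preserves the algorithm and
all the constants. It also shows where the published statement goes too far:
the adaptive bound can fail when the learning parameter varies, and it is
restored by the update \eqref{eq:stab}. Our counterexample uses the unpruned
diagram, $g=n$. We do not know whether the unmodified forecaster can also
violate the adaptive bound when $g$ is a fixed constant.

\end{document}
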